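\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\odd}{\mathrm{odd}}
\newcommand{\even}{\mathrm{even}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\first}{first}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Quantum Spectral Clustering without QRAM:\\ Eigenvalues and Centroids in $n^{7/6+o(1)}$ Gates,\\ and a Matching Black-Box Lower Bound}
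\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum algorithms for spectral clustering of $n$ classical data points assume a quantum random access memory (QRAM). One memory access costs about $n$ ordinary gates, which is more than the whole speedup. We determine how much of the speedup remains when every gate is counted. We give a circuit with $n^{7/6+o(1)}$ gates and no QRAM that takes the points as classical input and estimates the $k$ lowest eigenvalues of the normalized Laplacian within $\epsilon$, for any similarity kernel, given as a gate. If the $k$-th eigengap is at least $\epsilon$, it also outputs approximately optimal $k$-means centroids in the spectral space. The bound hides a polynomial in $k$, $1/\epsilon$ and the bit length of a point. We then prove that the exponent $7/6$ is optimal for black-box kernels: at precision $1/\log^2 n$, every circuit with fixed wiring needs $\widetilde\Omega(n^{7/6})$ gates for either task. In comparison, $n^{1+o(1)}$ operations suffice with QRAM, and under the Strong Exponential Time Hypothesis the eigenvalue problem takes essentially quadratic classical time for distance-threshold graphs. The algorithm follows from a general method for amplitude estimation without QRAM.
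\end{abstract}

\section{Introduction}

Spectral clustering \cite{NJW} builds a similarity graph on $n$ data points, embeds the points using the lowest eigenvectors of the Laplacian, and runs $k$-means on the embedding. Writing down the graph already takes $n^2$ operations. Kerenidis and Landman \cite{KL} proposed a quantum algorithm that goes from the points to the centroids in the spectral space without writing down the graph. Its running time depends on several data parameters and grew linearly with $n$ in their simulations.

Like much of quantum machine learning, that algorithm needs QRAM. A QRAM built from ordinary gates costs $\widetilde\Theta(n)$ gates per access \cite{JR}, so an algorithm with $n$ accesses is back at $n^2$. This leads to two questions. Does an end-to-end speedup survive when every gate is counted? If it does, how much is really lost by giving up QRAM? We answer both.

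\paragraph{Result}

We study two tasks (Definition \ref{def:tasks}). The first is to estimate the $k$ lowest eigenvalues of the normalized Laplacian within $\epsilon$, which is the usual way to choose the number of clusters. The second is to output $k$ approximately optimal centroids in the spectral space, assuming $\lambda_{k+1}-\lambda_k\ge\epsilon$. For points of $w$ bits, we solve both with
\begin{equation}\label{eq:main}
n^{7/6+o(1)}\cdot\poly(w,k,1/\epsilon)
\end{equation}
gates (Theorem \ref{thm:main}). This includes all access to the data. The kernel may be any symmetric function into $[0,1]$ that is given as a gate or by a circuit of size $\poly(w)$. We assume nothing about degrees, cluster sizes or condition numbers.

The exponent cannot be improved for black-box kernels. For $k=2$, $w=O(\log n)$ and every small enough $\epsilon\ge1/\log^2n$, a circuit with fixed wiring needs
\begin{equation}
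\widetilde\Omega\big(n^{7/6-O(\sqrt\epsilon)}\big)
\end{equation}
gates for either task (Theorem \ref{thm:lower}). This is not a query lower bound, since $n^{1+o(1)}$ kernel queries are enough. In this model QRAM is therefore worth a factor $n^{1/6\pm o(1)}$ (Table \ref{tab:results}).

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Model & Upper bound & Lower bound\\ \hline
Classical & $\widetilde O(n^2)$ & $\Omega(n^2)$\\ \hline
Quantum circuit, no QRAM & $n^{7/6+o(1)}$ (Theorem \ref{thm:main}) & $\widetilde\Omega(n^{7/6})$ (Theorem \ref{thm:lower})\\ \hline
Quantum, unit-cost QRAM & $n^{1+o(1)}$ & $\Omega(n)$\\ \hline
\end{tabular}
\caption{The eigenvalue problem for a black-box kernel, with $k=2$, $w=\Theta(\log n)$ and $\epsilon=1/\log^2n$.}
\label{tab:results}
\end{table}

The exponent arises as follows. Both tasks reduce to estimating probabilities of order $1/n$ for a short circuit that searches the data. We encode that circuit in a state $\ket\Psi$ and prepare $s$ copies of it, which costs about $n+s\sqrt n$ gates. Our main construction reflects about \emph{all} the copies at once with only $n^{1+o(1)}$ gates. Amplitude estimation on the $s$ copies needs $\sqrt{n/s}$ reflections. The total $s\sqrt n+n\sqrt{n/s}$ is of order $n^{7/6}$ at $s=n^{2/3}$. This method (Theorem \ref{thm:ae}) uses nothing specific to clustering.

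\paragraph{Related Work}

Apers and de Wolf \cite{AdW} obtain the bottom eigenvalues and a spectral clustering of a dense graph in time $\widetilde O(n^{3/2})$ with QRAM. They output more than we do, namely a full sparsifier and hence all $n$ labels. As in \cite{KL}, our output is the list of centroids. Jarret et al.\ \cite{JJKP} estimate the algebraic connectivity with $\widetilde O(n)$ adjacency queries when it is not too small; on a similarity graph each such query is a QRAM access. Jaques and Rattew \cite{JR} survey the cost of QRAM. Beals et al.\ \cite{Beals} serve $n$ parallel memory accesses with $\widetilde O(n)$ gates, so that $n$ independent searches cost $\widetilde O(n^{3/2})$ gates. We know of no earlier QRAM-free bound below $n^{3/2}$ for our two tasks, and of no superlinear quantum lower bound.

Several ideas below are borrowed. Recursive Grover search comes from Aaronson and Ambainis \cite{AA}. Paying once for a setup and then using cheap reflections is the principle of quantum walk search \cite{Amb07,MNRS}. We also use history states \cite{KSV}, flows as quantum states \cite{Bel}, oblivious tape simulation \cite{PF} and lightweight coresets \cite{BLK}. The lower bound uses the hybrid and adversary methods \cite{BBBV,Amb02}. It cuts the circuit into segments as in time-space tradeoffs \cite{KSW}, and its moment argument is related to the multi-instance method for quantum advice \cite{CGLQ,Liu}.

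Section \ref{sec:classical} defines the tasks and Section \ref{sec:prelim} gives the model and the standard subroutines. Section \ref{sec:algo} presents the algorithm, and Section \ref{sec:lower} proves the lower bound.

\section{Classical Spectral Clustering}\label{sec:classical}

\subsection{Notation and Definitions}

The input is a list of \emph{records} $x_1,\dots,x_n\in\{0,1\}^w$. A \emph{kernel} is a symmetric function $K$ of two $w$-bit strings whose values are $w$-bit numbers in $[0,1]$. The threshold kernel of \cite{KL} equals $1$ if the two points are within a given Euclidean distance and $0$ otherwise.

The graph has weights $a_{ij}=K(x_i,x_j)$ for $i\ne j$ and $a_{ii}=0$, and degrees $d_i=\sum_ja_{ij}$. The normalized adjacency matrix $\cA$ has entries $a_{ij}/\sqrt{d_id_j}$. We set $0/0=0$, so that an isolated point counts as an outlier and not as a cluster. The normalized Laplacian $\mathcal L=I-\cA$ has eigenvalues $0\le\lambda_1\le\dots\le\lambda_n\le2$.

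We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm and $\norm\cdot_1$ for the trace norm. A tilde on $O$ or $\Omega$ hides powers of $\log n$.

\subsection{Partitioning the Graph into $k$ Clusters}

Suppose $\lambda_k<\lambda_{k+1}$. An \emph{embedding} is a matrix $U\in\R^{n\times k}$ whose columns form an orthonormal basis of the span of the $k$ lowest eigenvectors. Its rows $y_i$ satisfy $\sum_i\norm{y_i}^2=k$. For a set $C$ of at most $k$ centroids in $\R^k$, let
\[
\cost_U(C)=\sum_{i}\dist(y_i,C)^2,\qquad \OPT=\min_C\cost_U(C)\le k .
\]
The value $\OPT$ does not depend on the choice of $U$. Let $\alpha$ be the constant approximation ratio of some polynomial-time algorithm for weighted $k$-means, such as local search \cite{Kan}.

\begin{definition}\label{def:tasks}
The \emph{eigenvalue problem} is to output $\lambda_1,\dots,\lambda_k$, each within $\epsilon$. The \emph{centroid problem} is, given the promise $\lambda_{k+1}-\lambda_k\ge\epsilon$, to output $C$ such that $\cost_U(C)\le\alpha\,\OPT+\epsilon$ for some embedding $U$.
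\end{definition}

\subsection{Classical Running Time}

Forming $\cA$ and running the block power method takes time $\widetilde O(n^2)\poly(w,k,1/\epsilon)$. For eigenvalues this is essentially optimal, because $\lambda_1=0$ if the graph has an edge and $\lambda_1=1$ otherwise. With a black-box kernel, detecting an edge takes $\Omega(n^2)$ classical queries, and $\Omega(n)$ quantum queries \cite{BBBV}.

With the threshold kernel, detecting an edge is the closest pair problem. Karthik and Manurangsi \cite[Theorem 1.4]{KM} show that under the Strong Exponential Time Hypothesis, for every $\delta>0$ there is a $c$ such that closest pair in $\{0,1\}^{d}$ with $d=(\log n)^c$ has no $O(n^{2-\delta})$-time algorithm. Under this hypothesis, (\ref{eq:main}) is a polynomial speedup for the eigenvalue problem with no oracle of any kind.

\section{Preliminaries in Quantum Information}\label{sec:prelim}

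\subsection{The Circuit Model}

A \emph{circuit} is a fixed sequence of gates. Each is a one- or two-qubit gate on arbitrary wires, or a kernel gate $\ket{x,x',z}\mapsto\ket{x,x',z\oplus K(x,x')}$. The records are given as a basis state on $nw$ input wires. Measurements are deferred and classical computation is carried out by gates, so a classically controlled gate is counted whether or not it fires.

We write $O^*(\cdot)$ to hide a factor $n^{o(1)}$ and a fixed polynomial in the parameters $w$, $k$, $1/\epsilon$, and $W$, $1/\gamma$ below. We may assume that these parameters are at most $n$, since otherwise that polynomial pays for a scan of the data at each access.

Each approximate subroutine is run on clean ancillas with error $\xi=n^{-c}$ in operator norm, at the price of a factor $O(\log n)$. Such errors add up and there are $\poly(n)$ calls in total. Taking the constant $c$ large, we treat the subroutines as exact. ``With high probability'' means with probability $1-O(1/n)$.

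\subsection{Subroutines}

A \emph{test} for a subspace with projector $P$ is the unitary $P\otimes I+(I-P)\otimes X$, where $X$ flips a flag qubit. It is equivalent to a controlled reflection. Grover search in a common eigenbasis, followed by uncomputation, gives the following.

\begin{claim}\label{cl:grover}
Let $P_1,\dots,P_B$ be commuting projectors. Given a circuit that tests $P_g$ for an index $g$ in superposition, one can test $\prod_gP_g$ with $O(\sqrt B\log n)$ calls.
\end{claim}

\begin{theorem}{[Amplitude Estimation and Amplification \cite{BHMT}]}\label{thm:bhmt}
Suppose a state has squared projection $P$ on a subspace. From one copy of the state and $O(M)$ tests for the state and for the subspace, one can estimate $P$ within $2\pi\sqrt P/M+\pi^2/M^2$ with probability at least $8/\pi^2$. If $P\ge1/M^2$, one can instead obtain the normalized projection, with a flag that signals success with constant probability.
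\end{theorem}

A unitary \emph{block-encodes} a matrix if that matrix is its block with all ancillas in the state $\ket0$.

\begin{theorem}{[Eigenvalue Thresholds \cite{GSLW}]}\label{thm:qsvt}
Given a block-encoding of a Hermitian matrix $H$, a threshold $\tau$ and a width $\delta$, one can block-encode $f(H)$ with $O(\log(1/\xi)/\delta)$ calls. Here $f$ is a real polynomial with $|f|\le1/2$ on $[-1,1]$, which is within $\xi$ of $1/2$ on $[\tau,1]$ and within $\xi$ of $0$ on $[-1,\tau-\delta]$.
\end{theorem}

\begin{theorem}{[Approximate Counting \cite{BJKST}]}\label{thm:count}
The size of a subset of $[n]$ can be estimated within a factor $1\pm\eta$, with probability at least $2/3$, from the $O(\eta^{-2})$ smallest values that a pairwise independent hash function $[n]\to[n^3]$ takes on it.
\end{theorem}

\section{Quantum Algorithm for Spectral Clustering without QRAM}\label{sec:algo}

We first state the theorems that make up the algorithm, and prove them in the subsections that follow. They concern short circuits that see the data only by searching it.

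\begin{definition}{[Search Circuit]}
Let $W\ge w$, and let $R(q,i,x)$ be a predicate computed with at most $W$ gates. Index $i$ is \emph{marked for $q$} if $R(q,i,x_i)=1$. Indices above $n$ carry dummy records and are always marked. Let $\first(q)$ be the least marked index. A \emph{search query} is the unitary $\ket{q,z}\mapsto\ket{q,z\oplus\first(q)}$.

A \emph{search circuit of size $W$} acts on at most $W$ qubits and starts from a classically given basis state. It has at most $W$ operations, each a gate or a search query on two designated registers. One qubit indicates acceptance.
\end{definition}

Search queries can be answered in batches at the same amortized cost as with QRAM.

\begin{theorem}{[Batched Search]}\label{thm:batch}
Any $s$ parallel search queries can be implemented with $O^*(n+s\sqrt n)$ gates.
\end{theorem}

The next theorem is the core of the algorithm. Many runs of a search circuit, suitably encoded, can be checked for little more than the cost of reading the data.

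\begin{theorem}{[Testing Many Copies]}\label{thm:test}
For every search circuit of size $W$ there are a state $\ket\Psi$ and a known integer $Z$, with $4\le Z\le\poly(W,\log n)$, such that:
\begin{enumerate}
\item[(a)] $\ket\Psi$ is prepared by a search circuit of size $\poly(W,\log n)$;
\item[(b)] measuring the auxiliary registers of $\ket\Psi$ gives a designated outcome with probability $1/Z$, and this outcome leaves the final state of the given circuit;
\item[(c)] for every $s\le n$, the state $\ket\Psi^{\otimes s}$ has a test with $O^*(n)$ gates.
\end{enumerate}
\end{theorem}

Together these give a general way to remove QRAM.

\begin{theorem}{[Amplitude Estimation without QRAM]}\label{thm:ae}
Let a search circuit of size $W$ accept with probability $p$, and let $\theta\in[n^{-2},1]$ and $\gamma\in(0,1)$. With
\[
O^*\big(n+n^{5/6}\theta^{-1/3}\big)
\]
gates and with high probability, one can estimate $p$ within $\gamma(p+\theta)$. If $p\ge\theta$, one can also produce the final state conditioned on acceptance.
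\end{theorem}

The normalized adjacency matrix is within reach of a small search circuit.

\begin{theorem}{[Access to the Normalized Adjacency Matrix]}\label{thm:block}
For $\eta\in(0,1)$ there is a search circuit of size $\poly(w,1/\eta,\log n)$, depending on a random classical seed, that with high probability block-encodes a real symmetric matrix $\widetilde\cA$ with $\norm{\widetilde\cA-\cA}\le\eta$.
\end{theorem}

The main theorem follows by taking $\theta$ of order $1/n$.

\begin{theorem}{[Quantum Spectral Clustering without QRAM]}\label{thm:main}
The eigenvalue problem and the centroid problem are solved with high probability by circuits with $n^{7/6+o(1)}\poly(w,k,1/\epsilon)$ gates.
\end{theorem}

Throughout this section $h=\lceil\sqrt{\log_2(n+1)}\rceil$ and $b=2^h$. Then $n<b^h\le n^{1+o(1)}$, and both $b$ and $(\log n)^{O(h)}$ are $n^{o(1)}$. We pad the data with dummy records to length $b^h$ and store each record with its index.

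\subsection{Searching in Batches}

\begin{lemma}{[Pair Search]}\label{lem:pair}
Given two lists of $m\le b^h$ strings and a predicate of size $\poly(W,\log n)$ on pairs, one can coherently decide with $O^*(m)$ gates whether some pair satisfies the predicate.
\end{lemma}

\begin{proof}
Pad $m$ to a power of $b$ and split each list into $b$ blocks. Apply Claim \ref{cl:grover} to the $b^2$ pairs of blocks. One call copies the two selected blocks into a work register by scanning the lists, solves the smaller instance and erases the copies. The cost satisfies
\[
T(m)\le O(b\log n)\,\big(T(m/b)+m\poly(W,\log n)\big).
\]
There are at most $h$ levels, so $T(m)\le mb\,(\log n)^{O(h)}\poly(W,\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:batch}]
It suffices to answer $m=\lceil\sqrt n\,\rceil$ queries with $O^*(n)$ gates. Split the first $n+1$ records into $O(m)$ consecutive blocks of size $m$, and start at the first block.

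In one \emph{step}, use Lemma \ref{lem:pair} to decide whether some unanswered query has a marked index in the current block. If none does, move to the next block. Otherwise find the first such query by binary search, and answer it by scanning the block. A step costs $O^*(m)$ gates. Each step disposes of a block or a query, so after $O(m)$ steps every query $q$ has received $\first(q)$.

The current block depends on the input, so it must be brought to fixed wires. A run of $\tau$ steps only needs the window of $\tau$ blocks that begins at the current one. Run $\tau/2$ steps recursively on the first half of the window. Shift a copy of the window by the number of blocks consumed, using $O(\tau\log\tau)$ controlled swaps of blocks. Then run the other $\tau/2$ steps recursively. In total this takes $O(m\log^2m)$ operations on blocks, or $O^*(n)$ gates. Finally, add the answers to the output registers and uncompute.
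\end{proof}

\subsection{Testing Many Copies of a History State}

We call each of the $s$ tensor factors a \emph{slot}. An \emph{$s$-test} for a subspace $\sA$ of one slot is a test for $\sA^{\otimes s}$. Such tests can be intersected with an overhead that does not depend on $s$.

\begin{lemma}{[Intersection]}\label{lem:int}
Let $\kappa\ge1$ and suppose $\dist(z,\sA\cap\sB)\le\kappa\dist(z,\sB)$ for all $z\in\sA$. Then an $s$-test for $\sA\cap\sB$ can be built from $O(\kappa\log n)$ $s$-tests for $\sA$ and for $\sB$.
\end{lemma}

\begin{proof}
We have $P_\sB P_\sA=I_{\sA\cap\sB}\oplus D$, and the hypothesis gives $\norm D\le\sqrt{1-\kappa^{-2}}$. The $s$-th tensor power is the identity on $(\sA\cap\sB)^{\otimes s}$, and each of its other blocks has a factor $D$. So $\sA^{\otimes s}$ and $\sB^{\otimes s}$ intersect in $(\sA\cap\sB)^{\otimes s}$, and their nonzero principal angles are at least $1/\kappa$.

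By Jordan's lemma, the product of the two reflections fixes exactly the sum of two spaces: this intersection, and the vectors orthogonal to both subspaces. Its other eigenphases are at least $2/\kappa$ in absolute value. Phase estimation therefore tests the fixed space with $O(\kappa\log n)$ calls. One more test for $\sA^{\otimes s}$ excludes the second summand.
\end{proof}

Place the records in order at the leaves of a complete $b$-ary tree of height $h$. A slot now has basis states $\ket{\omega,u}$. The string $\omega$ has $\poly(W,\log n)$ bits and contains a query $q(\omega)$. The register $u$ holds a node of the tree or is blank; values that name no node count as blank. Define
\[
E\ket\omega=\ket\omega\sum_{u\in\mathrm{path}(\omega)}\ket u ,
\]
where $\mathrm{path}(\omega)$ consists of the $h+1$ nodes from the root to the leaf $\first(q(\omega))$. We will test the image of $E$ by viewing a path as a flow.

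For a node $v$, let $\sF_v$ be the space of vectors $z$ such that, for every $\omega$ and every $u$ in the subtree of $v$,
\begin{equation}\label{eq:flow}
z_{\omega,u}=\sum_{c\text{ child of }u}z_{\omega,c}\ \text{ if $u$ is internal},\qquad
z_{\omega,u}=0\ \text{ if $u$ is a leaf not marked for }q(\omega).
\end{equation}
Blank coordinates and coordinates outside the subtree are unconstrained.

\begin{lemma}{[Flow Test]}\label{lem:flow}
For each $a\le h$ there is a circuit with $O^*(b^a)$ gates that, given the name of a node $v$ of height $a$ and the $b^a$ records below it, performs a $b^a$-test for $\sF_v$.
\end{lemma}

\begin{proof}
For $a=0$, evaluate $R$ on the single slot and the single record. For $a>0$ put $s=b^a$ and write $\sF_v=\sA\cap\sB$. Here $\sA=\bigcap_c\sF_c$ over the children $c$ of $v$, and $\sB$ is defined by equation (\ref{eq:flow}) at $v$.

The space $\sB$ is the orthogonal complement of the vectors $\ket\omega(\ket v-\sum_c\ket c)$, which have norm $\sqrt{b+1}$. It does not depend on the data and is tested slot by slot. The coordinates $z_{\omega,v}$ are free in $\sA$. Resetting them moves any $z\in\sA$ into $\sA\cap\sB$, by a distance $\sqrt{b+1}\,\dist(z,\sB)$. So Lemma \ref{lem:int} applies with $\kappa=\sqrt{b+1}$.

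It remains to test $\sA^{\otimes s}$. Label each slot by the child whose subtree contains its node $u$, if there is one. The labels commute with the projectors onto all the $\sF_c$, so we may compute them and work separately with each pattern of labels. For a fixed pattern, membership in $\sA^{\otimes s}$ means that each slot with label $c$ lies in $\sF_c$.

Divide the slots of each label, in order, into groups of $s/b$, with a smaller last group if necessary. Whatever the pattern, there are at most $2b$ groups. Given a group index $g$, we test that group as follows.
\begin{enumerate}
\item Move its slots into a work array of $s/b$ slots, and fill any remaining places with blank slots. A sorting network controlled only by $g$ and the labels does this.
\item Copy the name of the group's child $c$ and the $s/b$ records below $c$ into a work register.
\item Apply the circuit for height $a-1$, and undo the first two steps.
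\end{enumerate}
Blank slots pass the test and are left unchanged. Different groups involve different slots, so their projectors commute. By Claim \ref{cl:grover}, $O(\sqrt b\log n)$ group tests give a test for $\sA^{\otimes s}$, after which we uncompute the labels.

The intersection and the search each contribute a factor $O(\sqrt b\log n)$. The cost therefore satisfies
\[
T_a\le O(b\log^2n)\,T_{a-1}+b^a\poly(b,W,\log n),
\]
which gives $T_a\le b^a(\log n)^{O(h)}\poly(b,W,\log n)$.
\end{proof}

\begin{lemma}{[Path Test]}\label{lem:path}
For $s\le n$, the image of $E$ has an $s$-test with $O^*(n)$ gates.
\end{lemma}

\begin{proof}
Padding with blank slots, Lemma \ref{lem:flow} gives an $s$-test for $\sF_\rt$. Let $\sN$ be spanned by the states $\ket{\omega,u}$ such that $u$ is not blank and no leaf to the left of the subtree of $u$ is marked for $q(\omega)$. A violation is either a blank slot or a pair made of a slot and a record. So Lemma \ref{lem:pair} gives an $s$-test for $\sN$. The image of $E$ lies in $\sF_\rt\cap\sN$.

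Let $z\in\sF_\rt$ and fix $\omega$. Nodes to the left of $\mathrm{path}(\omega)$ have no marked leaf below them, so $z$ vanishes there. The coordinates forbidden by $\sN$ are the blank ones and those to the right of the path. Let $e_\omega$ be the norm of $z$ on them.

By (\ref{eq:flow}), the value at a path node differs from the value at the root by a sum of at most $hb$ distinct forbidden coordinates. The difference is thus at most $\sqrt{hb}\,e_\omega$. Set the forbidden coordinates to zero and all path values to the root value. Summing squares over $\omega$, we see that $z$ is within $\sqrt{1+h^2b}\,\dist(z,\sN)$ of the image of $E$. Hence this image equals $\sF_\rt\cap\sN$, and Lemma \ref{lem:int} applies with $\kappa=n^{o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Let the operations be $U_1,\dots,U_\ell$, with $\ell\ge1$, and let $\phi_t$ be the state after $t$ of them. Put $Z=(\ell+1)(h+1)$ and
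\[
\ket\Psi=\frac1{\sqrt Z}\sum_{t=0}^\ell\ket t\otimes E\phi_t .
\]
For (a), create the uniform clock and apply the operations controlled on it. Then compute $\first(q)$, create the uniform superposition over its path, and uncompute $\first(q)$. For (b), the designated outcome is $t=\ell$, $u=\rt$.

For (c), let $\sA$ be the space of all vectors $\sum_t\ket t\otimes E\phi'_t$ with arbitrary $\phi_t'$. Lemma \ref{lem:path} tests it if we regard the clock as part of $\omega$ and reject clock values above $\ell$.

Write $z_{t,u}$ for the component of $z$ with clock $t$ and node $u$. Let $X_i$ add $i$ bitwise to the answer register. Define $\sB$ by the condition that $z_{0,\rt}$ is a multiple of $\phi_0$, together with the links
\[
z_{t,\rt}=U_tz_{t-1,\rt}\ \text{ if $U_t$ is a gate},\qquad
z_{t,i}=X_iz_{t-1,i}\ \text{ for all leaves $i$, if $U_t$ is a query}.
\]
None of these conditions involves the records. To test them on one slot, undo, controlled on $(t,u)$, the link unitaries at node $u$ up to time $t$. The links then say that $z_{t,u}$ is constant on certain known intervals of $t$. The initial condition fixes a basis state on the first interval at the root. This is tested with $\poly(W,\log n)$ gates, so $\sB$ has an $s$-test with $O^*(n)$ gates. Also $\ket\Psi\in\sA\cap\sB$.

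Now let $z=\sum_t\ket t\otimes E\phi_t'$ and $e=\dist(z,\sB)$. The root part of $E\phi$ is $\phi$. Its leaf part is an isometric image of $\phi$. If $U_t$ is a query, applying $X_i$ at each leaf $i$ turns this into the leaf part of $EU_t\phi$. Hence both kinds of link give $\norm{\phi'_t-U_t\phi'_{t-1}}\le2e$. Moreover $\norm{\phi_0'-c\phi_0}\le e$ for some scalar $c$. So $\norm{\phi'_t-c\phi_t}\le(2\ell+1)e$ for all $t$, and $z$ is within $\sqrt Z(2\ell+1)e$ of a multiple of $\ket\Psi$.

Thus $\sA\cap\sB$ is spanned by $\ket\Psi$, and Lemma \ref{lem:int} applies with $\kappa=\poly(W,\log n)$.
\end{proof}

\subsection{Amplitude Estimation without QRAM}

\begin{proof}[Proof of Theorem \ref{thm:ae}]
Let $s$ be the largest power of two that is at most $\min\{1/\theta,(n/\theta)^{1/3}\}$, so that $s\le n$. Let $M=\lceil cZ/(\gamma\sqrt{s\theta})\rceil$ for a large constant $c$. By Theorems \ref{thm:batch} and \ref{thm:test}, preparing $\ket\Psi^{\otimes s}$ once and testing it $O(M)$ times costs
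\[
O^*\big(n+s\sqrt n+n/\sqrt{s\theta}\big)=O^*\big(n+n^{5/6}\theta^{-1/3}\big).
\]
Call a slot \emph{good} if it shows the designated outcome and accepts. This has probability $p'=p/Z\le1/4$. One of the first $r$ slots is good with probability $P_r=1-(1-p')^r\le rp'$, and this event is tested with $O^*(s)$ gates.

For $r=1,2,4,\dots,s$, compute an estimate $\widetilde P_r$ as the median of $O(\log n)$ runs of Theorem \ref{thm:bhmt}. With high probability all the estimates meet the error bound of that theorem, which is below $1/10$. Take the largest $r$ with $\widetilde P_r\le1/2$; it exists because $r=1$ qualifies. Output $Z\tilde p'$, where $\tilde p'=1-(1-\widetilde P_r)^{1/r}$.

The map $P\mapsto1-(1-P)^{1/r}$ has derivative $O(1/r)$ on $[0,0.6]$, so
\[
|\tilde p'-p'|=O\Big(\frac{\sqrt{p'/r}}{M}+\frac1{rM^2}\Big).
\]
If $r<s$, then $P_{2r}\ge0.4$, so $1/r\le5p'$ and the error is $O(p'/M)$. If $r=s$, the error is $O\big(\gamma(\sqrt{p'\theta}+\theta)/(cZ)\big)$. In both cases $Z|\tilde p'-p'|\le\gamma(p+\theta)$.

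If $p\ge\theta$, then $P_s=\Omega(s\theta/Z)$, so $P_s\ge1/M^2$. Amplify this event, measure which slots are good, and output the first good one. The slots started in a product state, so this slot holds the required conditional state. Repeating $O(\log n)$ times gives success with high probability.
\end{proof}

\subsection{Quantum Access to the Normalized Adjacency Matrix}

\begin{proof}[Proof of Theorem \ref{thm:block}]
Let $\ket{p_i}=\sum_j\sqrt{a_{ij}/d_i}\,\ket j$, and let $\ket{p_i}=\ket{n+1}$ if $d_i=0$. As in \cite{Sze}, the isometry $V\ket i=\ket i\ket{p_i}$ satisfies $V^\dagger\,\mathrm{SWAP}\,V=\cA$.

Given $i$, we read $x_i$ bit by bit with $w$ search queries. For a dyadic interval $J$, the sum $\sum_{j\in J}a_{ij}$ is a positive combination of $w$ counts, namely the number of $j\in J$ for which a given bit of $a_{ij}$ is $1$. The smallest hash values on each of these sets can be found by binary search with search queries. We apply Theorem \ref{thm:count} with accuracy $\eta'$ and take the median over $O(\log n)$ hash functions, which form the seed. By a union bound, with high probability the estimates are within a factor $1\pm\eta'$ for all $i$ and $J$ simultaneously.

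For a fixed seed the estimates are deterministic functions of $(i,J)$, so they can be computed and uncomputed coherently. We prepare $\ket{\tilde p_i}$ one qubit at a time, rotating according to the estimated weights of the two halves of the current interval \cite{GR}. Every amplitude is correct within a factor $1\pm O(\eta'\log n)$, up to negligible rounding.

For $\eta'$ a small multiple of $\eta/\log n$, the resulting isometry satisfies $\norm{\widetilde V-V}=\max_i\norm{\tilde p_i-p_i}\le\eta/2$. The circuit that prepares, swaps and unprepares block-encodes $\widetilde\cA=\widetilde V^\dagger\,\mathrm{SWAP}\,\widetilde V$, which is real, symmetric and within $\eta$ of $\cA$.
\end{proof}

\subsection{Eigenvalues and Clustering in the Spectral Space}

\paragraph{Eigenvalues.}
Take $\norm{\widetilde\cA-\cA}\le\epsilon/4$, so that the eigenvalues $\tilde\lambda_j$ of $I-\widetilde\cA$ are within $\epsilon/4$ of the $\lambda_j$. Let $\tau$ range over a grid of step $\epsilon/4$ that covers $[0,2]$. Apply Theorem \ref{thm:qsvt}, with threshold $1-\tau$ and width $\epsilon/4$, to one half of $n^{-1/2}\sum_i\ket i\ket i$, and accept if the ancillas are zero. The acceptance probability is $p=\tr f(\widetilde\cA)^2/n$, so
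\[
\#\{j:\tilde\lambda_j\le\tau\}-o(1)\ \le\ 4np\ \le\ \#\{j:\tilde\lambda_j<\tau+\epsilon/4\}+o(1).
\]
Compute an estimate $\tilde p$ by Theorem \ref{thm:ae}, with $\theta=1/n$ and $\gamma=1/(100k)$. For each $j\le k$, the least $\tau$ with $4n\tilde p\ge j-1/2$ is within $\epsilon/4$ of $\tilde\lambda_j$. This solves the eigenvalue problem.

\paragraph{Centroids.}
Let $\eta=\epsilon/(ck)$ for a large constant $c$. Call two cost functions \emph{close} if, for every $C$, they differ by $O(\eta)(k+\cost_U(C))$. Since $\OPT\le k$, an $\alpha$-approximate minimizer of a function close to $\cost_U$ has true cost at most $\alpha\,\OPT+\epsilon$. It is therefore enough to compute a small weighted point set whose cost is close to $\cost_U$. Note that moving points by a total weighted squared distance $\eta^2$ changes the square root of the cost by at most $\eta$, and so preserves closeness.

Choose $\norm{\widetilde\cA-\cA}$ to be a small multiple of $\eta\epsilon/\sqrt k$. By the Davis--Kahan theorem \cite{YWS}, every embedding for $\widetilde\cA$ is then within $\eta$, in Frobenius norm, of an embedding for $\cA$. So from now on $U$ and $y_i$ refer to $\widetilde\cA$.

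We locate the eigengap by running the eigenvalue algorithm for $k+1$ eigenvalues with accuracy $\epsilon/10$. Theorem \ref{thm:qsvt} then block-encodes $UU^T/2$. Theorem \ref{thm:ae} with $\theta=1/(8n)$ gives two operations.
\begin{enumerate}
\item[(i)] Sample $i$ with probability $\norm{y_i}^2/k$. To do so, apply the block-encoding to one half of $n^{-1/2}\sum_i\ket i\ket i$, condition on acceptance, and measure the other half.
\item[(ii)] For a known vector $v$ with at most two nonzero entries and $\norm v^2=O(n)$, estimate $\norm{U^Tv}^2$ within $O(\gamma)(\norm{U^Tv}^2+1)$. To do so, apply the block-encoding to $v/\norm v$.
\end{enumerate}

Following \cite{BLK}, use (i) to draw independent indices $i_1,\dots,i_m$ from the distribution
\[
\rho_i=\frac{\norm{y_i}^2}{2k}+\frac1{2n},
\]
and give a sampled index $i$ the weight $1/(m\rho_i)$. Averaging $\dist(0,C)^2\le2\norm{y_j}^2+2\dist(y_j,C)^2$ over $j$ gives $\dist(0,C)^2\le2(k+\cost_U(C))/n$. Since $\dist(y_i,C)^2\le2\norm{y_i}^2+2\dist(0,C)^2$, it follows that
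\[
0\le\frac{\dist(y_i,C)^2}{\rho_i\,(k+\cost_U(C))}\le8 .
\]
The condition that this ratio is at least $r$ is an intersection of $k$ halfspaces in the variables $(y_i,\norm{y_i}^2,\rho_ir)$. So these functions of $i$ form a class of pseudo-dimension $\poly(k)$. By uniform convergence \cite{LLS}, for $m=\poly(k,1/\eta,\log n)$ all their sample means are within $\eta$ of their expectations with high probability. Thus the weighted sample cost is close to $\cost_U$.

It remains to compute the sample. Operation (ii) with $v=\sqrt n\,e_i$ gives $\tilde\rho_i=(1\pm O(\gamma))\rho_i$. For $\gamma\le\eta$, replacing $\rho$ by $\tilde\rho$ in the weights preserves closeness. Let $Y$ be the $m\times k$ matrix with rows $y_{i_a}/\sqrt{m\tilde\rho_{i_a}}$. Operation (ii) with $v=e_i/\sqrt{\tilde\rho_i}\pm e_j/\sqrt{\tilde\rho_j}$ gives, by polarization, each entry of $YY^T$ within $O(\gamma k/m)$.

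Let $\widetilde Y\widetilde Y^T$ be the positive semidefinite matrix of rank at most $k$ nearest to this estimate. It is within $O(\gamma k)$ of $YY^T$ in Frobenius norm, and the difference has rank at most $2k$. By the Powers--St{\o}rmer inequality \cite{PS}, there is an orthogonal matrix $Q$ with
\[
\norm{\widetilde Y-YQ}_F^2\le\norm{(\widetilde Y\widetilde Y^T)^{1/2}-(YY^T)^{1/2}}_F^2\le\norm{\widetilde Y\widetilde Y^T-YY^T}_1=O(\gamma k^{3/2}).
\]
Choose $\gamma$ so that this is at most $\eta^2$. The rows of $\widetilde Y$, multiplied by $\sqrt{m\tilde\rho_{i_a}}$ and given weights $1/(m\tilde\rho_{i_a})$, then have a cost close to $\cost_{UQ}$. Since $UQ$ is also an embedding, running the classical $k$-means algorithm on these $m$ points solves the centroid problem.

\subsection{Running Time}

Both algorithms call Theorem \ref{thm:ae} $\poly(k,1/\epsilon,\log n)$ times. In each call $\theta=\Theta(1/n)$, and $W$ and $1/\gamma$ are $\poly(w,k,1/\epsilon,\log n)$. A call therefore costs $O^*(n^{5/6}\cdot n^{1/3})=O^*(n^{7/6})$ gates. Seeds, thresholds and sampled indices are passed to the search circuits through their initial basis states. The remaining classical work takes $\poly(w,k,1/\epsilon,\log n)$ gates. This proves Theorem \ref{thm:main}.

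With unit-cost QRAM, a search query costs $O^*(\sqrt n)$ by Grover search, and ordinary amplitude estimation runs the search circuit $O^*(\sqrt n)$ times. The same algorithms then take $O^*(n)$ operations, as stated in Table \ref{tab:results}.

\section{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}{[Gate Lower Bound]}\label{thm:lower}
For every constant $\alpha\ge1$ there is $\epsilon_0>0$ such that the following holds for some $w=O(\log n)$ and all $1/\log^2n\le\epsilon\le\epsilon_0$. Suppose a circuit solves the eigenvalue problem, or the centroid problem, with $k=2$ and probability at least $2/3$, for all records and all $\{0,1\}$-valued kernels. Then it has $\widetilde\Omega(n^{7/6-O(\sqrt\epsilon)})$ gates. This holds for any number of qubits, and even if the initial state is an arbitrary function of the records.
\end{theorem}

The hard graph consists of many short ladders, one of which may be twisted. We show that a circuit with $T$ gates knows about only a fraction $T/n^{3/2}$ of the ladders. We also show that a segment of somewhat fewer than $n$ gates cannot follow a ladder it does not already know, because it touches too few records. Each of the roughly $T/n$ segments then adds about $\sqrt{T/n^{3/2}}$ to the distinguishing amplitude, which forces $T$ to be about $n^{7/6}$.

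\subsection{The Hard Instances}

Let $L$ be the largest odd integer with $1/(50L^2)\ge3\epsilon$. Then $L=\Theta(\epsilon^{-1/2})$ and $L\le\log n$, and by the choice of $\epsilon_0$ we may assume that $L$ exceeds any given constant. Let $F$ be even and $N=LF$.

Layer $0$ has $N$ \emph{sites}, and each of the layers $1,\dots,L$ has $N+F-1$ sites. Site $a$ of layer $l$ holds two points, $(l,a,0)$ and $(l,a,1)$. A further point, the \emph{hub}, is joined to all points $(0,j,0)$ and all points $(L,a,1)$. For each even $j$, a path of $3L$ new points hangs from $(0,j,1)$. We call these edges \emph{fixed}. We take $F$ as large as possible, so that $F=\Theta(n/L^2)$, and add $O(L^2)$ isolated points to reach $n$.

Each site in layers $1,\dots,L$ gets an independent uniform \emph{password} of $5\lceil\log_2n\rceil$ bits. The record of a point is its name followed by the password of its site, or by zeros if there is none.

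For $j\in[N]$, \emph{ladder} $j$ has a route $v_0=j,v_1,\dots,v_L$, with one site in each layer, and signs $\sigma\in\{0,1\}^L$. Its edges join $(l-1,v_{l-1},\beta)$ to $(l,v_l,\beta\oplus\sigma_l)$, for $l\in[L]$ and $\beta\in\{0,1\}$. The routes are uniformly random subject to being disjoint. So, given the other ladders, each of $v_1,\dots,v_L$ is independently uniform among $F$ \emph{free} sites.

The kernel equals $1$ on two strings if their names form a fixed edge, whatever their passwords. It also equals $1$ if they are the exact records of the two ends of a ladder edge. Otherwise it equals $0$.

In the distribution $\mathcal D_0$, each ladder has uniform signs of even parity. In $\mathcal D_j$, ladder $j$ has odd parity instead. For $J\subseteq[N]$, let $\mathcal D_J$ be the uniform mixture of the $\mathcal D_j$ with $j\in J$.

\begin{claim}\label{cl:reduce}
A circuit as in Theorem \ref{thm:lower} distinguishes $\mathcal D_0$ from $\mathcal D_J$ with advantage at least $1/6$, where $J$ is either the set of odd indices or the set of even indices.
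\end{claim}

\begin{proof}
Isolated points contribute only eigenvalues $1$. Under $\mathcal D_0$, the rest of the graph consists of paths of at most $5L$ points hanging from the hub. Let $f$ vanish at the hub. Cauchy--Schwarz along each path gives
\[
\sum_id_if_i^2\le50L^2\sum_{\text{edges }ii'}(f_i-f_{i'})^2 ,
\]
so $\lambda_2\ge3\epsilon$ by the Courant--Fischer theorem.

Under $\mathcal D_j$, one strand of ladder $j$ forms a cycle through the hub. The other lies in a detached path, whose volume (sum of degrees) is $2L$ for odd $j$ and $8L$ for even $j$. So $\lambda_2=0$, which settles the eigenvalue problem. Requiring $f$ to vanish also at one end of the detached path gives $\lambda_3\ge3\epsilon$. Hence the promise of the centroid problem holds under $\mathcal D_j$.

In a component of volume $\nu$, the row $y_i$ is $\sqrt{d_i/\nu}$ times a unit vector that depends only on the component. The main component has volume $\Theta(NL)$. The hub has degree $O(N)$, there are $O(N)$ points of degree $0$ or $1$, and all other points have degree $2$. Taking the two rows of degree-$2$ points as centroids shows that $\OPT=O(1/L)$. For small $\epsilon_0$, a correct output $C$ therefore has cost at most $1/100$.

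In each of the two components, the degree-$2$ points carry at least half of the total $\sum\norm{y_i}^2=1$. So one of them has $\dist(y_i,C)\le0.15\norm{y_i}$. It follows that one centroid has norm $O(N^{-1/2})$. The other has norm $(1\pm0.15)/\sqrt L$ for odd $j$ and $(1\pm0.15)/(2\sqrt L)$ for even $j$. These ranges are disjoint, so the output distinguishes the two mixtures with advantage $1/3$. Hence it distinguishes one of them from $\mathcal D_0$ with advantage $1/6$.
\end{proof}

From now on we fix a circuit with $T$ gates. We may assume that its initial state is pure.

\subsection{Few Ladders Are Known at Any Time}

Draw an instance from $\mathcal D_0$ and let $\psi$ be the state of the circuit at a given time. Resample the route and the even signs of ladder $j$, keeping the records and the other ladders. Let $\psi^{(j)}$ be the state at the same time on the new instance.

\begin{lemma}\label{lem:few}
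At every time, $\sum_j\E\norm{\psi-\psi^{(j)}}^2\le8T\sqrt N/F$.
\end{lemma}

\begin{proof}
The sum starts at zero and only kernel gates change it. At such a gate, let $P_j$ and $P'_j$ project onto the queries that are edges of the original and of the resampled ladder $j$. The two kernels agree on all other queries. So the $j$-th squared distance increases by at most
\[
4\norm{P_j\psi}\,\norm{P_j\psi^{(j)}}+4\norm{P'_j\psi}\,\norm{P'_j\psi^{(j)}} .
\]
The two instances are exchangeable. By Cauchy--Schwarz, the sum therefore increases by at most
\[
8\Big(\sum_j\E\norm{P_j\psi}^2\Big)^{1/2}\Big(\sum_j\E\norm{P'_j\psi}^2\Big)^{1/2}.
\]
The first sum is at most $1$ because the ladders are disjoint. For the second, fix the original instance and a query. A query between layers $0$ and $1$ can belong to the resampled ladder for only one $j$, with probability at most $1/F\le N/F^2$. Any other query belongs to each resampled ladder with probability at most $1/F^2$. So the second sum is at most $N/F^2$.
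\end{proof}

\subsection{A Short Segment Cannot Follow a New Ladder}

Let $S=\lfloor F^{1-8/L}/256\rfloor$ and $m=\lfloor S/(3w)\rfloor$. A \emph{segment} is a run of at most $m$ consecutive gates. It acts within a fixed set of $S$ qubits. This is the only place where we use the absence of QRAM.

For a vector-valued function $f$ of $\sigma\in\{0,1\}^L$, let $\norm f^2=\E_\sigma\norm{f(\sigma)}^2$. Let $f^>$ be the part of its Fourier expansion of degree above $L/2$.

Fix $j$, the other ladders, and the passwords of their sites. Let $\pi$ denote the passwords of the free sites. A segment is then a unitary $V$ that depends on the route $v$ and signs $\sigma$ of ladder $j$, and on the passwords \emph{along $v$ only}.

\begin{lemma}\label{lem:seg}
Let $\phi$ be a unit vector on all the qubits, which may depend on $\pi$ but not on $v$ or $\sigma$. Then $\E_{\pi,v}\norm{(V\phi)^>}^2\le4/F$.
\end{lemma}

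\begin{proof}
Write $\norm{(V\phi)^>}^2=\langle\phi,M_{v,\pi}\phi\rangle$, where $0\le M_{v,\pi}\le I$ acts on the $S$ qubits of the segment. With $M_\pi=\E_vM_{v,\pi}$, it suffices to show that $\E_\pi\norm{M_\pi}\le4/F$.

First fix $v$ and a set $H\subseteq[L]$ of more than $L/2$ layers. Let $\E_H$ average over the passwords of the sites $v_l$ with $l\in H$, all other passwords being fixed. We claim that
\begin{equation}\label{eq:private}
\norm{\E_HM_{v,\pi}}\le F^{-2}.
\end{equation}
Let $V_0$ be the segment with all ladder edges at these sites removed from the kernel. It depends neither on their passwords nor on the $\sigma_l$ with $l\in H$. So $(V_0\phi')^>=0$ for every fixed unit vector $\phi'$. The two kernels differ only on queries that contain a record of one of these sites, and a fixed query does so with probability at most $2n^{-5}$. Exchanging the kernel gates one at a time gives, for every $\sigma$,
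\[
\E_H\norm{(V-V_0)\phi'}^2\le4m^2\cdot2n^{-5}\le F^{-2}.
\]
This proves (\ref{eq:private}).

Now take independent routes $v^1,\dots,v^S$ through the free sites, so that
\[
\E_\pi\tr M_\pi^S=\E_{v^1,\dots,v^S}\ \tr\,\E_\pi\big[M_{v^1,\pi}\cdots M_{v^S,\pi}\big].
\]
Call a free site \emph{private} if exactly one of these routes uses it. Call a route \emph{good} if it has more than $L/2$ private sites. Given the routes and all non-private passwords, the $S$ factors are independent, so the expectation of their product is the product of their expectations. If at least $S/2$ routes are good, then (\ref{eq:private}) bounds the norm of this product by $F^{-S}$. In any case the norm is at most $1$.

If fewer than $S/2$ routes are good, then at least $SL/4$ of the $SL$ draws land on non-private sites. At least $SL/8$ draws must then repeat an earlier draw. Each draw does so with conditional probability at most $S/F$. This event therefore has probability at most
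\[
2^{SL}(S/F)^{SL/8}=(256S/F)^{SL/8}\le F^{-S}.
\]
The dimension is $2^S$, so $\E_\pi\tr M_\pi^S\le2^{S+1}F^{-S}$. Finally, $\E_\pi\norm{M_\pi}\le(\E_\pi\tr M_\pi^S)^{1/S}\le4/F$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\norm f_\even$ and $\norm f_\odd$ denote root mean squares over the signs of even and of odd parity. Since $L$ is odd, the characters of degree below $L/2$ form an orthonormal basis on each half of the cube. Let $\Lambda f$ be the unique function of degree below $L/2$ that agrees with $f$ on the even half. Explicitly, $\Lambda f=f-f^>+\chi f^>$, where $\chi$ is the parity character. Hence, for every projector $P$ that does not depend on $\sigma$,
\begin{equation}\label{eq:lambda}
\norm{P\Lambda f}_\odd=\norm{Pf}_\even,\qquad\norm{f-\Lambda f}_\odd=2\norm{f^>}.
\end{equation}

Take $J$ from Claim \ref{cl:reduce} and choose $j\in J$ uniformly. Cut the circuit into $\lceil T/m\rceil$ segments. Let $\psi_t$ be the state after $t$ segments, viewed as a function of the signs of ladder $j$. From now on, squared norms are also averaged over $j$ and over all other randomness. The even half then corresponds to $\mathcal D_0$ and the odd half to $\mathcal D_J$. Define
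\[
\Delta_t=\norm{\psi_t-\Lambda\psi_t}_\odd .
\]
The initial state does not depend on the signs, so $\Delta_0=0$. By (\ref{eq:lambda}), the probabilities of any outcome under $\mathcal D_0$ and $\mathcal D_J$ differ by at most $2\Delta_t$. So at the end of the circuit $\Delta_t\ge1/12$.

Let $V$ be the next segment, and put $\Gamma f=V\Lambda f-\Lambda(Vf)$. This map is linear, and $\norm{\Gamma f}_\odd\le2\norm f_\even$ by (\ref{eq:lambda}). We have
\[
\psi_{t+1}-\Lambda\psi_{t+1}=V(\psi_t-\Lambda\psi_t)+\Gamma\big(\psi_t-\psi_t^{(j)}\big)+\Gamma\psi^{(j)}_t .
\]
We bound the three terms on the odd half. The first has norm $\Delta_t$.

For the second, Lemma \ref{lem:few} and $|J|=N/2$ give $\norm{\psi_t-\psi_t^{(j)}}^2_\even\le16T/(F\sqrt N)\le16T/F^{3/2}$. So this term has norm at most $8\sqrt T\,F^{-3/4}$.

For the third, condition on the records and the other ladders. The resampled state $\psi^{(j)}_t$ is then independent of the route and signs of the original ladder $j$. In particular $\Lambda\psi_t^{(j)}=\psi_t^{(j)}$. By (\ref{eq:lambda}) and Lemma \ref{lem:seg}, this term has norm $2\norm{(V\psi_t^{(j)})^>}\le4F^{-1/2}$.

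Summing over the segments,
\[
\frac1{12}\le\Big\lceil\frac Tm\Big\rceil\Big(\frac{8\sqrt T}{F^{3/4}}+\frac4{\sqrt F}\Big).
\]
With $T'=\max\{T,F\}$, the right side is $O\big(T'^{3/2}/(mF^{3/4})\big)$. Therefore
\[
T'=\Omega\big(m^{2/3}F^{1/2}\big)=\Omega\big(F^{7/6-16/(3L)}\,w^{-2/3}\big).
\]
For $L\ge100$ and large $n$ this exceeds $F$, so $T'=T$. Since $F=\Omega(n/\log^2n)$, $w=O(\log n)$ and $1/L=O(\sqrt\epsilon)$, the theorem follows. \qed

\section{Conclusions}

The low Laplacian eigenvalues of classical data and, given an eigengap, its spectral centroids can be computed with $n^{7/6+o(1)}\poly(w,k,1/\epsilon)$ gates and no QRAM. For black-box kernels and circuits with fixed wiring, the exponent is optimal. Most of the quadratic speedup that QRAM offers is thus available from ordinary gates, and a factor $n^{1/6}$ provably is not. Theorem \ref{thm:ae} applies equally to other algorithms that amplify a short computation made of searches through a dataset.

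The results have limits. We count gates between arbitrary qubits and do not charge for idle wires, so we claim no advantage in space-time volume or over parallel classical machines. The lower bound does not cover a controller that chooses where to apply gates from the data or from measurement outcomes. It also does not cover any explicit kernel, for which it would be a superlinear circuit lower bound. Whether the Euclidean threshold kernel admits circuits of nearly linear size remains open.

\end{document}
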